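# Stability of sequential Monte Carlo in terms of the amount of interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whiteley, Lee and Heine proved that a lower bound $N\tau$ on the effective sample size (ESS) makes the $\alpha$SMC algorithm stable, for models which mix in one step and have bounded likelihood ratios. Their estimates pay for every time step. We show that it is enough to pay for interaction. We keep their conditions on the algorithm, and assume of the model only that the likelihood of future data varies by a bounded factor with the current state. The horizon $n$ in the likelihood bound is replaced by the cumulative interaction $I_n\le n$, and for large $N\tau$ the bound extends to all real moments. The mean square error and the bias of the filter are $O((1+\mathbb EJ_n)/(N\tau))$, where $J_n$ is the interaction within the memory of the filter. Two-state examples show that the mean square bounds have the right order in $I_n$ and $J_n$ when these are at most $N$. For models which mix in $m$ steps and whose log-likelihoods oscillate by $O(1/m)$, we deduce time-uniform bounds, independent of $m$, for adaptive resampling and for two sparse interaction rules. The filter bounds also hold, on average over the data, for a reversible elliptic diffusion on a torus observed in white noise at any sampling frequency.

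## 1. Introduction

Resampling is the step of a sequential Monte Carlo (SMC) algorithm at which particles communicate. It prevents the weights from degenerating, but it is awkward to distribute over processors and it adds noise. To study how little of it is needed, Whiteley, Lee and Heine [17] introduced $\alpha$SMC, in which $N$ particles interact through adaptively chosen stochastic matrices. Their main result [17, Theorem 2] concerns doubly stochastic matrices, and models with one-step mixing and bounded likelihood ratios. It says that if the ESS never falls below $N\tau$, then the approximations of the marginal likelihood $Z_n$ and of the prediction filter $\pi_n$ satisfy

$$
\mathbb E\Big[\Big(\frac{Z_n^N}{Z_n}\Big)^2\Big]\le\Big(1+\frac{c_1}{N\tau}\Big)^n,\qquad
\mathbb E\big[|\pi_n^N(\varphi)-\pi_n(\varphi)|^r\big]^{1/r}\le\|\varphi\|\frac{c_2(r)}{\sqrt{N\tau}}. \tag{1}
$$

These bounds record the benefit of interaction but not its cost. They come from adding one error term per time step, whether or not the particles interact at that step. This matters when the signal takes many steps to mix, as it does when a continuous-time model is finely discretized. The constants in (1) then deteriorate. Some deterioration is unavoidable, since the bootstrap filter has maximal ESS and yet fails in this regime. We therefore ask:

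*Can the error be charged to the interaction that an algorithm actually performs, instead of to the number of steps that it takes?*

We attach to each step an interaction intensity in $[0,1]$, which vanishes when the particles do not interact. An exact identity writes the conditional variance of each step as a telescoping part plus a part controlled by this intensity. Our bounds all follow from this identity.

Section 2 describes the algorithm, defines the intensity and reviews related work.

Section 3 contains Theorem 1, which bounds the errors in terms of the realized ESS and intensities. It does not require the ESS to be controlled.

Section 4 contains the main result, Theorem 2. It has a weaker hypothesis on the model than [17, Theorem 2] and implies (1). It replaces time by interaction in both bounds, and adds a bias bound and, for large $N\tau$, bounds on all real moments of $Z_n^N$. For one fixed model of the kind treated in [17], the worst-case orders in $n$ and $N$ remain those of (1). The gain over (1) is unbounded across slowly mixing models.

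Section 5 shows that the dependence on interaction is sharp. It then treats adaptive resampling and the Random and Greedy rules of [17]. For two classes of mixing models, it gives bounds which are uniform both in time and in the fineness of the discretization.

## 2. $\alpha$SMC

Consider a hidden Markov model on a measurable space $\mathsf X$, with initial law $\mu_0$, transition kernel $f$ and observation density $g(x,y)$. Unless stated otherwise the observations are fixed, and $g_n(x):=g(x,y_n)$.

**Assumption (A1).** Each $g_n$ is bounded and strictly positive.

Put $Q_n(x,\mathrm dx'):=g_{n-1}(x)f(x,\mathrm dx')$, $Q_{p,n}:=Q_{p+1}\cdots Q_n$ and $Q_{n,n}:=\mathrm{Id}$. The targets are

$$
Z_n:=\mu_0Q_{0,n}(1),\qquad \pi_n:=\mu_0Q_{0,n}/Z_n .
$$

Test functions $\varphi$ are bounded and measurable, with supremum norm $\|\varphi\|$ and oscillation $\operatorname{osc}(\varphi):=\sup\varphi-\inf\varphi$. We write $\|\cdot\|_r$ for the $L_r$ norm of a random variable and $|\cdot|$ for the Euclidean norm. Particle indices run over $\{1,\dots,N\}$.

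### 2.1. The general algorithm

Set $W_0^i=1$ and draw the $\zeta_0^i$ independently from $\mu_0$. At time $n\ge0$, choose an $N\times N$ stochastic matrix $\alpha_n$. Then set

$$
W_{n+1}^i=\sum_j\alpha_n^{ij}W_n^jg_n(\zeta_n^j),\qquad
\zeta_{n+1}^i\sim\frac1{W_{n+1}^i}\sum_j\alpha_n^{ij}W_n^jg_n(\zeta_n^j)f(\zeta_n^j,\cdot), \tag{2}
$$

with the draws conditionally independent given $\mathcal F_n$. Here $\mathcal F_{-1}$ is trivial and $\widetilde{\mathcal F}_n:=\mathcal F_{n-1}\vee\sigma(\zeta_n)$. The $\sigma$-algebra $\mathcal F_n$ is $\widetilde{\mathcal F}_n$ enlarged by any independent randomization used to choose $\alpha_n$.

**Assumption (A2).** $\alpha_n$ is $\mathcal F_n$-measurable.

**Assumption (B$^{++}$).** $\alpha_n$ is doubly stochastic.

These three assumptions carry the same labels as in [17], and *they are in force throughout*. Note that $W_n^i$ is $\mathcal F_{n-1}$-measurable. Define

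$$
\Gamma_n^N:=\frac1N\sum_iW_n^i\delta_{\zeta_n^i},\qquad Z_n^N:=\Gamma_n^N(1),\qquad \pi_n^N:=\frac{\Gamma_n^N}{Z_n^N},\qquad
N_n^{\rm eff}:=\frac{(\sum_iW_n^i)^2}{\sum_i(W_n^i)^2}.
$$

Let $\mathcal E_n:=N_n^{\rm eff}/N$. Let $\widetilde{\mathcal E}_n$ be the same coefficient computed from the weights $W_n^ig_n(\zeta_n^i)$.

**Definition.** The *interaction intensity* at time $n$ is

$$
\iota_n:=\frac{\sum_j(W_n^j)^2\big(1-\sum_i(\alpha_n^{ij})^2\big)}{\sum_j(W_n^j)^2}\in[0,1].
$$

Thus $\iota_n$ is the probability that two independent draws from column $j$ of $\alpha_n$ differ, when $j$ is chosen with probability proportional to $(W_n^j)^2$.

### 2.2. Instances of $\alpha$SMC

Sequential importance sampling has $\alpha_n=\mathrm{Id}$ and $\iota_n=0$. The bootstrap particle filter (BPF) has $\alpha_n^{ij}=1/N$ and $\iota_n=1-1/N$. Averaging within blocks of size $d$ gives $\iota_n=1-1/d$.

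The following three rules have a threshold $\tau\in(0,1)$, and use $\alpha_n=\mathrm{Id}$ when $\widetilde{\mathcal E}_n\ge\tau$. When $\widetilde{\mathcal E}_n<\tau$, the adaptive resampling particle filter (ARPF) uses the bootstrap matrix. The *Random* and *Greedy* rules [17, Section 5.3], for which $N$ is a power of two, instead start from singleton blocks. They merge the blocks in pairs, round by round, until averaging within blocks gives $\mathcal E_{n+1}\ge\tau$. In the first round, Random uses a uniformly random pairing, and Greedy pairs the $k$th largest of the numbers $W_n^ig_n(\zeta_n^i)$ with the $k$th smallest. The pairings used in later rounds will not matter here.

*Comments on related work*

Two later analyses of $\alpha$SMC are closest to [17]. Huggins and Roy [12] bound the divergence of a sampled path from its target by controlling the more stringent $\infty$-ESS. Sen and Thiery [15] replace adaptation by a spectral condition on a fixed matrix. In both works the estimates accumulate over all time steps. For the BPF, the mixing assumptions have been relaxed to cover non-compact spaces, for example in [9, 16]. We do not pursue that direction.

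Del Moral, Doucet and Jasra [8] analyse the ARPF from one resampling time to the next, by coupling it to an algorithm with deterministic resampling times. Crisan and Obanubi [6] prove convergence and a central limit theorem for ESS-triggered resampling in continuous time, on finite horizons. A decomposition at resampling times is not available for general $\alpha$SMC, where some particles may interact at every step.

For equally weighted particles, Rousset [14] obtains time-uniform bounds in continuous time. Del Moral et al. [10] bound the bias and variance of interacting-jump schemes on a mesh $1/m$, for $N\ge m$. Chopin et al. [4] compare resampling schemes through their limiting resampling intensity as the mesh is refined. That quantity is similar in spirit to $\iota_n$, but their framework excludes adaptive resampling.

## 3. Error bounds

The model enters through two standard coefficients [7, Chapter 4]. With $P_{p,n}(x,\cdot):=Q_{p,n}(x,\cdot)/Q_{p,n}(1)(x)$, let

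$$
\delta_{p,n}:=\sup_{x,y}\frac{Q_{p,n}(1)(x)}{Q_{p,n}(1)(y)},\qquad
\rho_{p,n}:=\sup_{x,y,A}|P_{p,n}(x,A)-P_{p,n}(y,A)|.
$$

Put $\theta_{p,n}:=\delta_{p,n}^2/N_p^{\rm eff}$ and

$$
\Lambda_n:=\max_{0\le p\le n}\theta_{p,n}+\sum_{p=0}^{n-1}\iota_p\theta_{p,n},\qquad
V_n:=\max_{0\le p\le n}\rho_{p,n}^{1/2}\theta_{p,n}+\sum_{p=0}^{n-1}\rho_{p,n}\iota_p\theta_{p,n}.
$$

From now on, $C_r$ denotes a finite constant which depends only on $r$ and may change from line to line.

**Theorem 1.** *Fix $n\ge0$ and suppose that $\delta_{p,n}<\infty$ for all $p\le n$. Then for every $N\ge1$, $r\ge2$ and $\varphi$,*

$$
\big\|1\wedge|Z_n^N/Z_n-1|\big\|_r\le C_r\|\Lambda_n\|_{r/2}^{1/2}, \tag{3}
$$

$$
\|\pi_n^N(\varphi)-\pi_n(\varphi)\|_r\le C_r\operatorname{osc}(\varphi)\|V_n\|_{r/2}^{1/2}, \tag{4}
$$

$$
|\mathbb E\pi_n^N(\varphi)-\pi_n(\varphi)|\le C_2\operatorname{osc}(\varphi)\,\mathbb EV_n. \tag{5}
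$$

**Remark 1.** Steps without interaction contribute only through a maximum, however many of them there are. This is so even though every particle is moved at random at each such step.

### Error decomposition

Fix $n$ and a bounded function $u_n$, and let $u_p:=Q_{p,n}(u_n)$. Define $x_p\in\mathbb R^N$ by $x_p^i:=N^{-1}W_p^iu_p(\zeta_p^i)$, and put

$$
M_p:=\sum_ix_p^i,\qquad S_p:=|x_p|^2,\qquad D_p:=|x_p|^2-|\alpha_px_p|^2,\qquad b_p:=\frac{\|u_p\|^2(Z_p^N)^2}{N_p^{\rm eff}}.
$$

Also let $M_{-1}:=\mu_0(u_0)$ and $v_p:=\operatorname{Var}(M_p\mid\mathcal F_{p-1})$. The martingale property below is from [17]. Separating the diagonal part $S_p$ of $M_p^2$ from the rest is familiar from second moment calculations for the BPF [3, 13].

**Lemma 1.** *$(M_p)_{-1\le p\le n}$ is a martingale. For $0\le p\le n$ we have $S_p\le b_p$ and $v_p\le\mathbb E[S_p\mid\mathcal F_{p-1}]$. For $1\le p\le n$,*

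$$
v_p=\mathbb E[S_p\mid\mathcal F_{p-1}]-S_{p-1}+D_{p-1}. \tag{6}
$$

*Moreover $0\le D_p\le2\iota_pb_p$, and $D_p\le\iota_pb_p$ if $u_n\ge0$.*

*Proof.* By (2), $\mathbb E[x_p\mid\mathcal F_{p-1}]=\alpha_{p-1}x_{p-1}$ for $p\ge1$. The columns of $\alpha_{p-1}$ sum to one and $\mathbb EM_0=M_{-1}$, so $M$ is a martingale. By conditional independence,

$$
v_p=\mathbb E[S_p\mid\mathcal F_{p-1}]-\big|\mathbb E[x_p\mid\mathcal F_{p-1}]\big|^2 .
$$

This gives the bound on $v_p$ and (6). The bound $S_p\le b_p$ is immediate.

The matrix $G:=\alpha_p^{\mathsf T}\alpha_p$ is symmetric and stochastic, with $G^{jj}=\sum_i(\alpha_p^{ij})^2$. Hence

$$
D_p=\frac12\sum_{j\ne k}G^{jk}(x_p^j-x_p^k)^2\le2\sum_j(1-G^{jj})(x_p^j)^2\le2\iota_pb_p. \tag{7}
$$

For non-negative coordinates we have $(x_p^j-x_p^k)^2\le(x_p^j)^2+(x_p^k)^2$, which saves the factor $2$. ∎

When (6) is summed over time, the terms $S_p$ telescope. The next proposition carries this cancellation over to higher moments. In it, $u_n$ may be a linear combination of bounded functions with $\mathcal F_s$-measurable coefficients. Lemma 1 then still applies to the steps after time $s$.

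**Proposition 1.** *Let $s\ge-1$ and let $T$ be a stopping time with $s<T\le n$. Suppose that*

$$
\Xi:=\max_{s<p\le T}b_p+\sum_{s<p<T}\iota_pb_p
$$

*is bounded. Then $\|M_T-M_s\|_r\le C_r\|\Xi\|_{r/2}^{1/2}$ for every $r\ge2$.*

To prove Theorem 1, we cut time into intervals on which $\rho_{p,n}$ changes by at most a factor of two. On each interval we apply Proposition 1 to the numerator and the denominator of the filter, stopping if the denominator doubles. Both proofs are in the Appendix.

## 4. Stability

We use two conditions on the model.

**Assumption (C$^-$).** There is $\bar\delta<\infty$ such that $\delta_{p,n}\le\bar\delta$ for all $p\le n$.

**Assumption (C$_m$).** There are $a\ge0$ and $\epsilon\ge1$ such that $\operatorname{osc}(\log g_n)\le a/m$ for all $n$, and $f^m(x,\cdot)\le\epsilon f^m(y,\cdot)$ for all $x,y$.

Condition (C) of [17] is (C$_1$). The following version of a standard estimate [7, Section 4.3] relates the two assumptions.

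**Lemma 2.** *Let $m\ge1$. Suppose that, after each $g_p$ is multiplied by a positive constant, there are numbers $A_k\ge1$ and probability measures $\nu_k$ such that*

$$
A_k^{-1}\le Q_{p,q}(1)(x)\le A_k,\qquad A_k^{-1}\nu_k\le Q_{km,(k+1)m}(x,\cdot)\le A_k\nu_k \tag{8}
$$

*for all $k\ge0$, all $x$ and all $km\le p\le q\le(k+1)m$. Then for $p\le n$ and $k=\lfloor p/m\rfloor$,*

$$
\delta_{p,n}\le A_k^2A_{k+1}^2,\qquad \rho_{p,n}\le\prod_{k<j<\lfloor n/m\rfloor}(1-A_j^{-2}).
$$

Under (C$_m$), normalize so that $\inf g_p=1$. Then (8) holds with $A_k=\epsilon e^a$ and $\nu_k=f^m(x_0,\cdot)$, for any $x_0$. So (C$_m$) implies (C$^-$), with $\bar\delta$ independent of $m$.

Define the cumulative interaction, and the interaction within the memory of the filter, by

$$
I_n:=\sum_{p=0}^{n-1}\iota_p,\qquad J_n:=\sum_{p=0}^{n-1}\rho_{p,n}\iota_p .
$$

**Theorem 2.** *Assume (C$^-$), and that $\inf_n\mathcal E_n\ge\tau>0$ almost surely. Then the following hold for every $n\ge0$.*

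*(1) If $N\tau\ge2$, then*

$$
\mathbb E\Big[\Big(\frac{Z_n^N}{Z_n}\Big)^2\exp\Big(-\frac{2\bar\delta^2I_n}{N\tau}\Big)\Big]\le1+\frac2{N\tau}.
$$

*(2) For each $\lambda\in\mathbb R$ there is a constant $c=c(\lambda,\bar\delta)$ such that, if $N\tau\ge c$, then*

$$
\mathbb E\Big[\Big(\frac{Z_n^N}{Z_n}\Big)^\lambda\exp\Big(-\frac{cI_n}{N\tau}\Big)\Big]\le1+\frac c{N\tau}.
$$

*(3) For every $N\ge1$, $r\ge2$ and $\varphi$,*

$$
\|\pi_n^N(\varphi)-\pi_n(\varphi)\|_r\le C_r\bar\delta\operatorname{osc}(\varphi)\sqrt{\frac{1+\|J_n\|_{r/2}}{N\tau}},
$$

$$
|\mathbb E\pi_n^N(\varphi)-\pi_n(\varphi)|\le C_2\bar\delta^2\operatorname{osc}(\varphi)\frac{1+\mathbb EJ_n}{N\tau}.
$$

**Remark 2.** If $I_n\le I$ almost surely, part (1) gives

$$
\mathbb E[(Z_n^N/Z_n)^2]\le\exp\{2(1+\bar\delta^2I)/(N\tau)\}.
$$

So a number of particles proportional to $1+I$ controls the relative variance, whatever the horizon.

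**Remark 3.** Theorem 2 contains [17, Theorem 2]. Under (C$_1$), Lemma 2 gives $J_n\le\epsilon^2e^{2a}$, which yields the second bound in (1). Since $I_n\le n$, Remark 2 yields the first bound when $N\tau\ge2$. When $N\tau<2$, inequality (9) below gives $\mathbb E[(Z_n^N/Z_n)^2]\le\bar\delta^{\,n+1}$, which is at most $(1+2\bar\delta^2/(N\tau))^n$ for $n\ge1$. Under (C$_1$), part (3) also gives a time-uniform bias of order $1/(N\tau)$.

*Proof of Theorem 2.* Part (3) follows from Theorem 1, because $V_n\le\bar\delta^2(1+J_n)/(N\tau)$.

For the other parts, take $u_n\equiv1/Z_n$ in Lemma 1, so that $M_{-1}=1$ and $M_n=Z_n^N/Z_n$. The variable $M_p$ lies in the $\mathcal F_{p-1}$-measurable interval $[Z_p^N\inf u_p,\,Z_p^N\sup u_p]$. Hence so does its conditional mean $M_{p-1}$. With $\eta:=\bar\delta/\sqrt{N\tau}$, it follows that

$$
\bar\delta^{-1}\le M_p/M_{p-1}\le\bar\delta,\qquad b_p\le\eta^2\min(M_p,M_{p-1})^2. \tag{9}
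$$

*Part (1).* Let $O_p:=M_p^2-S_p=\sum_{i\ne j}x_p^ix_p^j$. By (6), $\mathbb E[O_{p+1}\mid\mathcal F_p]=O_p+D_p$. Also

$$
O_p\ge(Z_p^N\inf u_p)^2(1-1/N_p^{\rm eff}),
$$

with equality at $p=n$. Therefore

$$
D_p\le\iota_pb_p\le\frac{\bar\delta^2\iota_p}{N_p^{\rm eff}-1}O_p\le2\eta^2\iota_pO_p .
$$

So $O_pe^{-2\eta^2I_p}$ is a supermartingale, with initial mean $1-1/N$. To finish, note that $M_n^2\le(1+2/(N\tau))O_n$.

*Part (2).* Choose $k\ge\max(1,|\lambda-2|)$ such that

$$
|y^\ell-1-\ell(y-1)|\le k(y-1)^2\qquad\text{for }y\in[\bar\delta^{-1},\bar\delta],\quad\ell\in\{\lambda,\lambda-2\}.
$$

Take $c:=36k^2\bar\delta^2$, so that $N\tau\ge c$ means $\eta\le1/(6k)$. Define

$$
L_p:=M_p^\lambda-2kM_p^{\lambda-2}S_p .
$$

By (9), $L_p\ge(1-2k\eta^2)M_p^\lambda\ge M_p^\lambda/2$.

Fix $p$, write $z:=M_{p-1}$, and let $\mathbb E'$ and $\operatorname{Cov}'$ be conditional on $\mathcal F_{p-1}$. The $x_p^i$ are conditionally independent and lie in $[0,\eta z]$. Hence

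$$
0\le\operatorname{Cov}'(M_p,S_p)=\sum_i\operatorname{Cov}'\big(x_p^i,(x_p^i)^2\big)\le2\eta zv_p .
$$

Expand in $y=M_p/z$ and use $S_p\le\eta^2z^2$. This gives

$$
\mathbb E'M_p^\lambda\le z^\lambda+kz^{\lambda-2}v_p,\qquad
\mathbb E'[M_p^{\lambda-2}S_p]\ge z^{\lambda-2}\big(\mathbb E'S_p-k(2\eta+\eta^2)v_p\big).
$$

Since $k(2\eta+\eta^2)\le1/2$, we obtain

$$
\mathbb E'L_p\le z^\lambda-2kz^{\lambda-2}(\mathbb E'S_p-v_p).
$$

For $p=0$ the right side is at most $1$. For $p\ge1$, by (6), it equals

$$
L_{p-1}+2kz^{\lambda-2}D_{p-1}\le L_{p-1}+2k\eta^2\iota_{p-1}z^\lambda\le(1+4k\eta^2\iota_{p-1})L_{p-1}.
$$

Thus $\mathbb E[L_ne^{-4k\eta^2I_n}]\le1$. Finally, $M_n^\lambda\le(1+4k\eta^2)L_n$ and $4k\eta^2\le c/(N\tau)$. ∎

## 5. Discussion

### 5.1. Why not interact at every step?

Interaction never lowers the ESS, so (1) gives no statistical reason to avoid it. The next result shows that the cost appearing in Theorem 2 is real. After random relabelling, it is incurred by every interaction matrix, sparse or dense.

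**Proposition 2.** *Let $N\ge2$, let $\bar\alpha$ be any doubly stochastic matrix, and put $\iota:=1-N^{-1}\sum_{i,j}(\bar\alpha^{ij})^2$. Obtain each $\alpha_p$ from $\bar\alpha$ by an independent, uniformly random relabelling of the indices. Let $\mathsf X=\{-1,1\}$, with $\mu_0$ uniform, $f(x,\{x\})=(1+\varrho)/2$ and $\varphi(x)=x$.*

*(a) If $g_p\equiv1$ for all $p$ and $\varrho\in[1/2,1)$, then Theorem 2 applies with $\bar\delta=\tau=1$. We have $J_n\uparrow J:=\iota\varrho/(1-\varrho)$, and*

$$
\lim_{n\to\infty}\mathbb E\big[(\pi_n^N(\varphi)-\pi_n(\varphi))^2\big]\ge\frac19\min\Big\{1,\frac{1+J}N\Big\}.
$$

*(b) Let $n\ge1$, $\varrho=1$, $g_{n-1}=1+\varphi/2$, and $g_p\equiv1$ for $p\neq n-1$. Then Theorem 2 applies with $\bar\delta=3$ and $\tau=1/9$. We have $I_n=n\iota$, and*

$$
\mathbb E\big[(Z_n^N/Z_n-1)^2\big]\ge\frac1{16}\min\Big\{1,\frac{1+I_n}N\Big\}.
$$

For $\varrho=e^{-1/m}$ with $m\ge2$, the model in (a) satisfies (C$_m$) with $a=0$ and $\epsilon=3$. The long-run mean square error of the BPF is then at least a constant times $\min(1,m/N)$. So no theorem which assumes of the algorithm only an ESS bound can be uniform in $m$.

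### 5.2. Algorithms which are stable uniformly in the time step

We now consider rules which interact only when necessary, and which gain a definite amount of ESS when they do.

**Assumption (D).** There are $\tau\in(0,1)$ and $\kappa>1$ such that, for every $p$:

- on $\{\widetilde{\mathcal E}_p\ge\tau\}$, we have $\alpha_p=\mathrm{Id}$;
- on $\{\widetilde{\mathcal E}_p<\tau\}$, we have $\mathcal E_{p+1}\ge\tau$ and $\mathbb E[\widetilde{\mathcal E}_p/\mathcal E_{p+1}\mid\widetilde{\mathcal F}_p]\le1/\kappa$.

**Lemma 3.** *The ARPF and the Random and Greedy rules satisfy (D) with $\kappa=2/(1+\tau)$. If $2\operatorname{osc}(\log g_p)\le\log(2-\tau)$, then the Greedy rule performs at most one round of merging at time $p$.*

Let $K_{s,t}$ be the number of $p\in\{s,\dots,t-1\}$ with $\widetilde{\mathcal E}_p<\tau$. Under (D), we have $\inf_n\mathcal E_n\ge\tau$ and $\sum_{s\le p<t}\iota_p\le K_{s,t}$.

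**Lemma 4.** *Assume (D).*

*(a) We have $\mathbb E\kappa^{K_{s,t}}\le\tau^{-1}\exp\{2\sum_{s\le p<t}\operatorname{osc}(\log g_p)\}$. If the rule uses no auxiliary randomization, then $\kappa^{K_{s,t}}$ obeys the same bound almost surely.*

*(b) Suppose that $g>0$ and that the observations are generated by the model. Suppose also that the rule satisfies (D) with the same $\tau,\kappa$ for every observation record, and uses only $Y_0,\dots,Y_p$ at time $p$. Then, averaging also over the observations,*

$$
\mathbb E\kappa^{K_{s,t}/4}\le\tau^{-1/4}e^{3(t-s)\mathcal D/4},\qquad \mathcal D:=\sup_{x,x'}\log\int\frac{g(x,y)^2}{g(x',y)}\,\mathrm dy .
$$

**Theorem 3.** *Assume (C$_m$) and (D). Let $r\ge2$ and $\lambda\in\mathbb R$. There is a constant $c$, depending only on $a,\epsilon,\tau,\kappa,r,\lambda$ and not on $m$, such that*

$$
\sup_n\|\pi_n^N(\varphi)-\pi_n(\varphi)\|_r\le\frac{c\operatorname{osc}(\varphi)}{\sqrt N},\qquad
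\sup_n|\mathbb E\pi_n^N(\varphi)-\pi_n(\varphi)|\le\frac{c\operatorname{osc}(\varphi)}N .
$$

*If moreover $N\ge c$, then for all $n$,*

$$
\mathbb E\big[(Z_n^N/Z_n)^\lambda\big]\le\exp\{c(1+n/m)/N\}.
$$

**Remark 4.** Assume (C$_m$) with $m\ge2a/\log(2-\tau)$. By Lemmas 3 and 4, the Greedy rule only ever averages over pairs. It does so at most $(2a+\log(1/\tau))/\log(2/(1+\tau))$ times in any $m$ consecutive steps. Thus, in this regime, a bounded number of pairwise resampling rounds per mixing time gives all the conclusions of Theorem 3. Choosing the pairs still requires access to all the weights.

### 5.3. A diffusion observed in white noise

Let $X$ be a uniformly elliptic diffusion with smooth coefficients on a torus $\mathbb T^d$. Suppose that it is reversible with respect to a probability measure $\nu$. Its initial law is arbitrary. For a real function $h\in C^2(\mathbb T^d)$ and an integer $m\ge2$, let $f$ be the transition kernel of $X$ over time $1/m$, and observe

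$$
Y_p=\frac{h(X_{p/m})}m+\frac{\xi_p}{\sqrt m}, \tag{10}
$$

where the $\xi_p$ are independent standard normal variables, independent of $X$.

For non-constant $h$, the likelihood ratios are not bounded over time. Also $\operatorname{osc}(\log g_p)$ is typically of order $m^{-1/2}$, not $1/m$. So neither [17, Theorem 2] nor Theorem 3 applies, but Theorem 1 does.

**Theorem 4.** *Run the ARPF, the Random rule or the Greedy rule, with threshold $\tau\in(0,1)$, on observations generated by (10). Let $r\ge2$, and take expectations over both the data and the algorithm. There is a constant $c$, depending only on the diffusion, $h$, $\tau$ and $r$, such that for all $m\ge2$, $n\ge0$ and $\varphi$, and every $N$ for which the rule is defined,*

$$
\|\pi_n^N(\varphi)-\pi_n(\varphi)\|_r\le\frac{c\operatorname{osc}(\varphi)}{\sqrt N},\qquad
\mathbb E\big|\mathbb E[\pi_n^N(\varphi)\mid Y]-\pi_n(\varphi)\big|\le\frac{c\operatorname{osc}(\varphi)}N,
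$$

$$
\mathbb E\big[1\wedge(Z_n^N/Z_n-1)^2\big]\le\frac{c(1+n/m)}N .
$$

Here $\pi_n$ and $Z_n$ are those of the discretely observed model (10), and $n/m$ is the elapsed physical time. We know of no earlier bound for an ESS-triggered filter which is uniform both in time and in the sampling frequency.

### 5.4. Concluding remarks

- Condition (C$^-$) allows slow mixing, but it is still a uniform condition over the state space. We make no claim for non-compact models such as the stochastic volatility example of [17].
- Theorems 1 and 2 cover the Simple rule of [17], which merges blocks in a fixed order. That rule need not gain a definite amount of ESS when it interacts, and we do not claim Theorems 3 and 4 for it.

## Appendix

### Proofs for Section 3

We use Burkholder's inequality [2, Theorem 21.1]: if $(d_k,\mathcal G_k)$ is a finite martingale difference sequence and $r\ge2$, then

$$
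\Big\|\sum_kd_k\Big\|_r\le C_r\Big(\Big\|\sum_k\mathbb E[d_k^2\mid\mathcal G_{k-1}]\Big\|_{r/2}^{1/2}+\Big\|\max_k|d_k|\Big\|_r\Big). \tag{11}
$$

*Proof of Proposition 1.* For $s\le q\le n$, let $U_q:=\sum_{s<p\le q}\mathbb I\{p\le T\}v_p$. This process is predictable, increasing and bounded.

On $\{q<T\}$, use $v_{q+1}\le\mathbb E[S_{q+1}\mid\mathcal F_q]$ for the first term of $U_n-U_q$, and (6) for the others. Since $\{p\le T\}\in\mathcal F_{p-1}$, the sum telescopes in conditional mean:

$$
\mathbb E[U_n-U_q\mid\mathcal F_q]\le\mathbb I\{q<T\}\,\mathbb E\Big[S_T+\sum_{q<p<T}D_p\,\Big|\,\mathcal F_q\Big]\le2\mathbb E[\Xi\mid\mathcal F_q]. \tag{12}
$$

We now follow Garsia's argument [11]. For $z>0$, let $\sigma$ be the first $q$ with $U_{q+1}>z$. Then $\{\sigma=q\}\in\mathcal F_q$, these events partition $\{U_n>z\}$, and $U_\sigma\le z$. By (12),

$$
\mathbb E(U_n-z)^+\le2\mathbb E[\Xi\,\mathbb I\{U_n>z\}].
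$$

For $\ell>1$, multiply by $\ell(\ell-1)z^{\ell-2}$ and integrate over $z$. This gives $\mathbb EU_n^\ell\le2\ell\,\mathbb E[\Xi U_n^{\ell-1}]$. By Hölder's inequality, $\|U_n\|_\ell\le2\ell\|\Xi\|_\ell$. For $\ell=1$ the same bound follows from (12) with $q=s$.

Now reveal the particles one at a time, in lexicographic order of $(p,i)$. Reveal any auxiliary randomization together with the last particle of its generation. The variables

$$
\mathbb I\{p\le T\}\big(x_p^i-\mathbb E[x_p^i\mid\mathcal F_{p-1}]\big),\qquad s<p\le n,
$$

are martingale differences with sum $M_T-M_s$. By conditional independence, their conditional variances sum to $U_n$. Since $|x_p^i|\le b_p^{1/2}$ and $b_p$ is $\mathcal F_{p-1}$-measurable, each difference is at most $2\Xi^{1/2}$ in absolute value. Apply (11). ∎

*Proof of Theorem 1.* Write $H_p:=Q_{p,n}(1)$ and $\psi_p:=P_{p,n}(\varphi)$, and put

$$
B_p:=\Gamma_p^N(H_p),\qquad R_p:=\Gamma_p^N(H_p\psi_p)/B_p,\qquad B_{-1}:=Z_n,\qquad R_{-1}:=\pi_n(\varphi).
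$$

Then $B_n=Z_n^N$ and $R_n=\pi_n^N(\varphi)$.

Each $P_{p,n}(x,\cdot)$ is a mixture of the measures $P_{p+1,n}(y,\cdot)$. So $\rho_{p,n}$ and the intervals $[\inf\psi_p,\sup\psi_p]$ are non-decreasing in $p$. The variable $R_p$ lies in the $p$th interval, and $R_{-1}$ lies in all of them.

*One interval of time.* Fix $-1\le s<t\le n$ and put

$$
\omega:=\operatorname{osc}(\psi_t)\le\rho_{t,n}\operatorname{osc}(\varphi),\qquad
\Lambda_{s,t}:=\max_{s<p\le t}\theta_{p,n}+\sum_{s<p<t}\iota_p\theta_{p,n}.
$$

Any two of $R_s,\dots,R_t$ differ by at most $\omega$, and $\|\psi_p-R_s\|\le\omega$ for $s<p\le t$. Let $T$ be the first $p\in(s,t]$ with $B_p>2B_s$, or $T=t$ if there is none. For $s<p\le T$,

$$
Z_p^N\inf H_p\le\mathbb E[B_p\mid\mathcal F_{p-1}]=B_{p-1}\le2B_s .
$$

For these $p$, the choice $u_n=1/B_s$ therefore gives $b_p\le4\theta_{p,n}$. The choice $u_n=(\varphi-R_s)/B_s$ gives $b_p\le4\omega^2\theta_{p,n}$. The corresponding increments $M_T-M_s$ are

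$$
\Delta:=B_T/B_s-1,\qquad \Delta':=(R_T-R_s)(1+\Delta).
$$

Both have mean zero, and Proposition 1 gives

$$
\|\Delta\|_r\le C_r\|\Lambda_{s,t}\|_{r/2}^{1/2},\qquad \|\Delta'\|_r\le C_r\,\omega\|\Lambda_{s,t}\|_{r/2}^{1/2}. \tag{13}
$$

On $\{T<t\}$ we have $\Delta>1$. Hence $1\wedge|B_t/B_s-1|\le|\Delta|$, and taking $s=-1$ and $t=n$ proves (3).

For the same reason, $|R_t-R_T|\le\omega\min(|\Delta|,\Delta^2)$. Also $R_T-R_s=\Delta'-(R_T-R_s)\Delta$, so $|R_T-R_s|\le|\Delta'|+\omega|\Delta|$. Using $\mathbb E\Delta'=0$ for the second bound, we get

$$
|R_t-R_s|\le|\Delta'|+2\omega|\Delta|,\qquad |\mathbb E[R_t-R_s]|\le\mathbb E|\Delta\Delta'|+2\omega\mathbb E\Delta^2 .
$$

By (13),

$$
\|R_t-R_s\|_r\le C_r\,\omega\|\Lambda_{s,t}\|_{r/2}^{1/2},\qquad |\mathbb E[R_t-R_s]|\le C_2\,\omega\,\mathbb E\Lambda_{s,t}. \tag{14}
$$

*Summation over intervals.* The set $\{p:\rho_{p,n}=0\}$ and the sets $\{p:2^{-k-1}<\rho_{p,n}\le2^{-k}\}$, $k\ge0$, partition $\{0,\dots,n\}$ into deterministic intervals. The first has $\omega=0$ and contributes nothing to $R_n-R_{-1}$.

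Write the non-empty remaining intervals as $(s_k,t_k]$. On the $k$th, $\omega\le2^{-k}\operatorname{osc}(\varphi)$ and $\Lambda_{s_k,t_k}\le2^{k+1}V_n$. Summing the first bound in (14) over $k$ proves (4).

On the $k$th interval we also have $2^{-k}\le2\rho_{p,n}$ and $2^{-k}\le2^{(1-k)/2}\rho_{p,n}^{1/2}$. Hence $\sum_k2^{-k}\Lambda_{s_k,t_k}\le5V_n$. Summing the second bound in (14) proves (5). ∎

### Proofs for Section 4

*Proof of Lemma 2.* Rescaling the $g_p$ changes neither coefficient. Keep the notation $H_p=Q_{p,n}(1)$.

If $n\le(k+1)m$, the first part of (8) gives $\delta_{p,n}\le A_k^2$. Otherwise $H_p=Q_{p,(k+1)m}(H_{(k+1)m})$, so $\delta_{p,n}\le A_k^2\delta_{(k+1)m,n}$. The last factor is at most $A_{k+1}^2$. This follows from the first part of (8) if $n\le(k+2)m$, and from the second part otherwise.

The kernel $P_{p,n}$ is the product, over any subdivision of $[p,n]$, of the Markov kernels $Q_{s,t}(x,\mathrm dz)H_t(z)/H_s(x)$. For $(s,t)=(jm,(j+1)m)$, this kernel is at least $A_j^{-2}\nu_j(\mathrm dz)H_t(z)/\nu_j(H_t)$. It therefore contracts total variation distance by the factor $1-A_j^{-2}$. ∎

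### Proofs for Section 5

*Proof of Proposition 2.* As long as $g_p\equiv1$, the weights equal one, $\iota_p=\iota$ and $\pi_p(\varphi)=0$. Let $e_p:=\mathbb E[\pi_p^N(\varphi)^2]$, so that $e_0=1/N$.

Apply Lemma 1 with $u_{p+1}=\varphi$, so that $u_p=\varrho\varphi$. Each off-diagonal entry of $\alpha_p^{\mathsf T}\alpha_p$ has mean $\iota/(N-1)$ and is independent of $\zeta_p$. The identity in (7) therefore gives $\mathbb ED_p=\varrho^2\iota(1-e_p)/(N-1)$. By (6), the numbers $w_p:=e_p-1/N$ satisfy

$$
w_0=0,\qquad w_{p+1}=\varrho^2\Big[\Big(1-\frac\iota{N-1}\Big)w_p+\frac\iota N\Big].
$$

(a) Here $\rho_{p,n}=\varrho^{n-p}$, which gives the stated limit $J$. Put $J':=\iota\varrho^2/(1-\varrho^2)\ge J/3$. Then

$$
\lim_pw_p=\frac{J'/N}{1+J'/(N-1)}\ge\frac13\min\Big\{1,\frac{J'}N\Big\}\ge\frac19\min\Big\{1,\frac JN\Big\}.
$$

Adding $1/N$ gives the claim.

(b) All weights lie in $[1/2,3/2]$, so $\mathcal E_p\ge1/9$, and clearly $\delta_{p,q}\le3$. We have $Z_n=1$ and $Z_n^N=1+\pi_{n-1}^N(\varphi)/2$, so the mean square error is $e_{n-1}/4$. The recursion gives

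$$
w_{n-1}=\Big(1-\frac1N\Big)\Big[1-\Big(1-\frac\iota{N-1}\Big)^{n-1}\Big]\ge\frac14\min\Big\{1,\frac{(n-1)\iota}N\Big\}.
$$

Hence $e_{n-1}\ge\frac14\min\{1,(1+n\iota)/N\}$. ∎

*Proof of Lemma 3.* Only the conditional expectation in (D) needs checking. For the ARPF it equals $\widetilde{\mathcal E}_p<\tau\le(1+\tau)/2$.

For the other two rules, rescale the numbers $W_p^ig_p(\zeta_p^i)$ to have mean one, and subtract one. This gives a centred vector $z$ with

$$
1/\widetilde{\mathcal E}_p=1+|z|^2/N,\qquad 1/\mathcal E_{p+1}=1+|\alpha_pz|^2/N .
$$

Averaging over a pairing changes $|z|^2$ to $\frac12|z|^2+\sum_{\text{pairs}}z^iz^j$. For Greedy, the last sum is non-positive by Chebyshev's sum inequality. For Random it has non-positive mean, because $\sum_{i\ne j}z^iz^j=-|z|^2$. Later rounds cannot increase the norm. So on $\{\widetilde{\mathcal E}_p<\tau\}$,

$$
\mathbb E[\widetilde{\mathcal E}_p/\mathcal E_{p+1}\mid\widetilde{\mathcal F}_p]\le(1+\widetilde{\mathcal E}_p)/2\le(1+\tau)/2 .
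$$

Let $\chi_p$ be the probability measure proportional to $\sum_i(W_p^i)^2\delta_{\zeta_p^i}$. Then

$$
\frac{\mathcal E_p}{\widetilde{\mathcal E}_p}=\frac{\chi_p(g_p^2)}{\pi_p^N(g_p)^2}\le e^{2\operatorname{osc}(\log g_p)}. \tag{15}
$$

Under the final hypothesis of the lemma, this gives $1/\widetilde{\mathcal E}_p\le(2-\tau)/\tau$. After one Greedy round, the inverse ESS coefficient is at most $(1+1/\widetilde{\mathcal E}_p)/2\le1/\tau$, so the merging stops. ∎

*Proof of Lemma 4.* Let $\Upsilon_p:=\kappa^{K_{s,p}}/\mathcal E_p$. Then $\Upsilon_s\le1/\tau$, $\Upsilon_t\ge\kappa^{K_{s,t}}$, and

$$
\Upsilon_{p+1}=\Upsilon_p\cdot\frac{\mathcal E_p}{\widetilde{\mathcal E}_p}\cdot\frac{\kappa^{\mathbb I\{\widetilde{\mathcal E}_p<\tau\}}\widetilde{\mathcal E}_p}{\mathcal E_{p+1}}. \tag{16}
$$

By (D), the last factor has conditional mean at most one given $\widetilde{\mathcal F}_p$. Without auxiliary randomization it is itself at most one. Together with (15), this proves (a).

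For (b), condition on the hidden path, on $Y_0,\dots,Y_{p-1}$, and on the algorithm up to and including the draw of $\zeta_p$. Write $\mathbb E'$ for this conditional expectation and $x_*$ for the hidden state at step $p$. The measures $\chi_p$ and $\pi_p^N$ are now fixed, and $Y_p$ has density $g(x_*,\cdot)$.

Let $\ell(x):=g(x,Y_p)/g(x_*,Y_p)$. For each $x$, both $\mathbb E'[\ell(x)^2]$ and $\mathbb E'[1/\ell(x)]$ are at most $e^{\mathcal D}$. The identity in (15), followed by the inequalities of Hölder and Jensen, gives

$$
\mathbb E'\big[(\mathcal E_p/\widetilde{\mathcal E}_p)^{1/4}\big]\le\big(\mathbb E'\chi_p(\ell^2)\big)^{1/4}\big(\mathbb E'\pi_p^N(1/\ell)\big)^{1/2}\le e^{3\mathcal D/4}.
$$

Given also $Y_p$, the fourth root of the last factor in (16) has mean at most one. So $\mathbb E\Upsilon_{p+1}^{1/4}\le e^{3\mathcal D/4}\mathbb E\Upsilon_p^{1/4}$, and (b) follows by iteration. ∎

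*Proof of Theorem 3.* Let $A:=\epsilon e^a$ and $\ell:=\lfloor n/m\rfloor$. By Lemma 2, (C$^-$) holds with $\bar\delta=A^4$, and

$$
J_n\le\sum_{k=0}^{\ell}(1-A^{-2})^{(\ell-k-1)^+}K_{km,(k+1)m}.
$$

By Lemma 4(a), every moment of $K_{km,(k+1)m}$ is bounded in terms of $a,\tau,\kappa$. So $\|J_n\|_{r/2}$ is bounded uniformly in $m$, $n$ and $N$. Theorem 2(3) gives the two filter bounds.

Let $c':=c(2\lambda,\bar\delta)$ be the constant of Theorem 2(2), and put $\gamma:=c'/(N\tau)$. Suppose that $\gamma\le\min(1,\log\kappa)$. By the Cauchy–Schwarz inequality, the bound $I_n\le K_{0,n}$ and Jensen's inequality,

$$
\big(\mathbb E(Z_n^N/Z_n)^\lambda\big)^2\le(1+\gamma)\,\mathbb Ee^{\gamma I_n}\le(1+\gamma)\big(\mathbb E\kappa^{K_{0,n}}\big)^{\gamma/\log\kappa}.
$$

Lemma 4(a) bounds the last expectation by $\tau^{-1}e^{2an/m}$, which completes the proof. ∎

For Theorem 4 we need one more lemma. Its proof uses summation by parts, as in robust filtering [5]. It also uses Gaussian concentration [1, Theorem 5.5]: if $F$ is $L$-Lipschitz and $\xi$ is a standard normal vector, then $\mathbb Ee^{qF(\xi)}\le\exp\{q\mathbb EF(\xi)+q^2L^2/2\}$ for all real $q$.

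**Lemma 5.** *In the model (10), condition (8) holds with $\nu_k=\nu$ and with independent, identically distributed random variables $A_k$. Each moment of $A_k$ is bounded uniformly in $m\ge2$.*

*Proof.* In this proof, $C$ depends only on the diffusion and on $h$. The transition density $\mathsf p_t(x,z)$ with respect to $\nu$ is symmetric, and it is continuous and strictly positive for $t>0$. So $C^{-1}\le\mathsf p_t\le C$ for $t\in[1/3,1]$.

After rescaling, $\log g_p(x)=h(x)Y_p-h(x)^2/(2m)$. This differs from $h(x)\xi_p/\sqrt m$ by at most $2\|h\|^2/m$.

Let $(X'_j)$ be a Markov chain with kernel $f$, and let $\mathrm E$ denote expectation over this chain alone. For $\xi\in\mathbb R^m$, put

$$
\Psi_{p,q}:=m^{-1/2}\sum_{j=p}^{q-1}h(X'_j)\xi_j .
$$

Let $F(\xi)$ be the supremum, over all $x,z$ and $0\le p\le q\le m$, of the quantities

$$
\big|\log\mathrm E[e^{\Psi_{p,q}}\mid X'_p=x]\big|\qquad\text{and}\qquad\big|\log\mathrm E[e^{\Psi_{0,m}}\mid X'_0=x,X'_m=z]\big| .
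$$

Then (8) holds with $A_k:=C\exp F(\xi_{km},\dots,\xi_{(k+1)m-1})$, and these variables are i.i.d. By the Cauchy–Schwarz inequality, each $\Psi_{p,q}$ is $\|h\|$-Lipschitz in $\xi$. Hence so is $F$, and $F(0)=0$. By Gaussian concentration, it remains to show that $\mathbb EF\le C$.

Let $\sigma_j:=m^{-1/2}\sum_{i<j}\xi_i$ and $\sigma_*:=\max_{j\le m}|\sigma_j|$. Summation by parts gives

$$
\Psi_{p,q}=\sigma_qh(X'_q)-\sigma_ph(X'_p)-\sum_{j=p}^{q-1}\sigma_{j+1}\big(h(X'_{j+1})-h(X'_j)\big).
$$

Fix $\xi$ and view $X'$ as a skeleton of the diffusion. By Itô's formula, the last sum is a term bounded by $C\sigma_*$, plus a continuous martingale with quadratic variation at most $C\sigma_*^2$. Therefore

$$
\mathrm E[e^{\pm2\Psi_{p,q}}\mid X'_p=x]\le e^{C(1+\sigma_*^2)}. \tag{17}
$$

The same argument gives the same bound when $(X'_q,X'_{q-1},\dots,X'_p)$ is a chain with kernel $f$ started from a fixed point.

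For the bridge from $x$ to $z$, let $l:=\lfloor m/2\rfloor$, so that $1/3\le l/m\le1/2$. The bridge law of $(X'_0,\dots,X'_l)$ has density $\mathsf p_{1-l/m}(X'_l,z)/\mathsf p_1(x,z)\le C$ with respect to the chain started at $x$. By symmetry of $\mathsf p_t$, the bridge law of $(X'_m,\dots,X'_l)$ has density at most $C$ with respect to the chain started at $z$. Write $\Psi_{0,m}=\Psi_{0,l}+\Psi_{l,m}$, and apply the Cauchy–Schwarz inequality and (17). This gives

$$
\mathrm E[e^{\pm\Psi_{0,m}}\mid X'_0=x,X'_m=z]\le e^{C(1+\sigma_*^2)} .
$$

Under any law, $\mathrm Ee^{\Psi}\ge1/\mathrm Ee^{-\Psi}$, so these upper bounds also give lower bounds. Hence $F\le C(1+\sigma_*^2)$. Doob's inequality gives $\mathbb E\sigma_*^2\le4$. ∎

*Proof of Theorem 4.* For the model (10), a Gaussian calculation gives $\mathcal D=\operatorname{osc}(h)^2/m$. By Lemmas 3 and 4(b), each moment of $K_{km,(k+1)m}$ is bounded uniformly in $k$, $m$ and $N$. By Lemma 5 and Hölder's inequality, the same holds for

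$$
\Theta_k:=A_k^4A_{k+1}^4\big(1+K_{km,(k+1)m}\big).
$$

With $\ell:=\lfloor n/m\rfloor$, Lemma 2 gives

$$
N\tau\Lambda_n\le\sum_{k=0}^\ell\Theta_k,\qquad N\tau V_n\le\sum_{k=0}^\ell\Theta_k\prod_{k<j<\ell}(1-A_j^{-2})^{1/2}. \tag{18}
$$

The $A_j$ are i.i.d. and $r\ge2$. So, by Jensen's inequality, the $L_r$ norm of the product is at most

$$
\big(1-1/\mathbb EA_0^2\big)^{(\ell-k-1)^+/r}.
$$

This decays geometrically in $\ell-k$, uniformly in $m$. By the Minkowski and Cauchy–Schwarz inequalities, the second sum in (18) has $L_{r/2}$ norm at most $c$. The first sum has mean at most $c(1+n/m)$.

Finally, apply Theorem 1 conditionally on $(X,\xi)$. Given these variables, the law of the algorithm depends only on $Y$. Integrate the $r$th power of (4), the bound (5), and the square of (3) with exponent $2$. Together with (18), these give the three assertions. ∎

## References

[1] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

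[2] Burkholder, D.L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1** 19–42.

[3] Cérou, F., Del Moral, P. and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. Henri Poincaré Probab. Stat.* **47** 629–649.

[4] Chopin, N., Singh, S.S., Soto, T. and Vihola, M. (2022). On resampling schemes for particle filters with weakly informative observations. *Ann. Statist.* **50** 3197–3222.

[5] Clark, J.M.C. (1978). The design of robust approximations to the stochastic differential equations of nonlinear filtering. In *Communication Systems and Random Process Theory*. Sijthoff & Noordhoff.

[6] Crisan, D. and Obanubi, O. (2012). Particle filters with random resampling times. *Stochastic Process. Appl.* **122** 1332–1368.

[7] Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

[8] Del Moral, P., Doucet, A. and Jasra, A. (2012). On adaptive resampling strategies for sequential Monte Carlo methods. *Bernoulli* **18** 252–278.

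[9] Del Moral, P. and Gerber, M. (2026). A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.

[10] Del Moral, P., Jacob, P.E., Lee, A., Murray, L. and Peters, G.W. (2012). Feynman–Kac particle integration with geometric interacting jumps. arXiv:1211.7191.

[11] Garsia, A.M. (1973). *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin.

[12] Huggins, J.H. and Roy, D.M. (2019). Sequential Monte Carlo as approximate sampling: bounds, adaptive resampling via ∞-ESS, and an application to particle Gibbs. *Bernoulli* **25** 584–622.

[13] Lee, A. and Whiteley, N. (2018). Variance estimation in the particle filter. *Biometrika* **105** 609–625.

[14] Rousset, M. (2006). On the control of an interacting particle estimation of Schrödinger ground states. *SIAM J. Math. Anal.* **38** 824–844.

[15] Sen, D. and Thiery, A.H. (2019). Particle filter efficiency under limited communication. arXiv:1904.09623.

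[16] Whiteley, N. (2013). Stability properties of some particle filters. *Ann. Appl. Probab.* **23** 2500–2537.

[17] Whiteley, N., Lee, A. and Heine, K. (2016). On the role of interaction in sequential Monte Carlo algorithms. *Bernoulli* **22** 494–529.
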